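# OPTIMAL FINITE TERMINATION FOR EXTENDED CONIC FUNCTIONS OF KNOWN FORM WITH FEW DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method needs at most $r$ steps for a quadratic whose Hessian matrix has $r$ distinct eigenvalues. This paper asks for the corresponding number for an extended conic function $\varphi(q(x),l(x))$. If $\varphi$, $l$ and $r\ge2$ are known, a randomized algorithm finds a minimizer with probability one in exact arithmetic, using a number of function and gradient evaluations equal to the integer nearest to $5r/3$. If $\varphi$ is analytic with curved isoclines and every eigenvalue has multiplicity at least $2r$, every method with fewer evaluations fails on almost every problem. If the eigenvalues are also known, the optimal number is $\lfloor 3r/2\rfloor$.

## 1. INTRODUCTION

Let $G$ be a symmetric positive definite matrix of order $n$, let $b,c\in\mathbb R^n$ with $c\ne0$, and let

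$$F(x)=\varphi(q(x),l(x)),\qquad q(x)=\tfrac12x^TGx-b^Tx,\qquad l(x)=c^Tx. \tag{1.1}$$

Here $\varphi$ is of class $C^2$ on $\mathbb R\times I$, where $I$ is an open interval containing zero. Put

$$\sigma=\partial\varphi/\partial q,\qquad \tau=\partial\varphi/\partial l,\qquad \psi=-\tau/\sigma, \tag{1.2}$$

and assume $\sigma>0$. These are the extended conic functions of Lukšan [11], which include the conic functions of Davidon [5]. If $\psi$ is constant, $F$ is just an increasing function of the quadratic $q-\psi l$. We call the level curves of $\psi$ *isoclines*. An analytic $\varphi$ is said to have *curved isoclines* if

$$\kappa=\psi_{qq}\psi_l^2-2\psi_{ql}\psi_q\psi_l+\psi_{ll}\psi_q^2 \tag{1.3}$$

does not vanish identically.

Finite termination for (1.1) was obtained in [10] when the derivatives of $\varphi$ can be computed, and in [11] without knowledge of $\varphi$. The latter algorithm uses two conjugate direction cycles to find a line through the minimizer. The bounds in these papers depend on $n$. For a quadratic, however, the conjugate gradient method [9] stops after $r$ steps if $G$ has $r$ distinct eigenvalues, whatever the dimension. Applying it, or its block form [14], to the two right-hand sides $b$ and $c$ gives the required line after $2r$ products with $G$. Lower bounds for linear systems were proved in [13] for deterministic methods and in [3], [6] for randomized ones. They do not decide whether $2r$ products are needed to minimize (1.1).

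We show that they are not, and we find the optimal number. An *evaluation* gives $F$ and its gradient $g$ at one point. A *method* knows $\varphi$, $c$ and a bound $r\ge2$ on the number of distinct eigenvalues. It makes its first evaluation at the origin and chooses later points by arbitrary Borel rules, possibly at random. All other computation is exact and free, including the minimization of a known function of one variable. The results are as follows.

* A minimizer, if one exists, can be found with probability one after $\lceil(5r-1)/3\rceil$ evaluations. This is the integer nearest to $5r/3$. It cannot be lowered if $\varphi$ is analytic with curved isoclines.
* If the eigenvalues are known, $\lfloor3r/2\rfloor$ evaluations suffice. This cannot be lowered if $\varphi$ is analytic and $\psi$ is not constant.
* A deterministic method which is not told $\varphi$ needs at least $2r-1$ evaluations to find a line through a minimizer.

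The lower bounds assume that $b,c$ are linearly independent and that all multiplicities are at least $2r$. They hold for almost every $G$.

Several ingredients are known. Inner products of Krylov vectors give moments of twice their degree [7]. A minimal polynomial can be recovered from such moments [15], and generically fewer terms are needed when several sequences share a recurrence [2], [8]. Adaptive methods were compared with block Krylov methods by means of rotations in [4]. The basis update in Lemma 4.1 and the determinants in Theorem 5.2 are devices from Hermite–Padé approximation [1], [12].

Section 2 reduces the problem to a matrix of order two. Section 3 gives the algorithm. Section 4 describes what an arbitrary method can learn, and Section 5 proves the lower bounds.

## 2. SOME PROPERTIES OF THE STATIONARY POINTS

Differentiating (1.1), we get

$$g=\sigma\,(Gx-b-\psi c). \tag{2.1}$$

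**Lemma 2.1.** The evaluation at the origin determines $b$. After it, any product $Gv$ can be obtained from one evaluation, and any evaluation from one product.

*Proof.* Since $\varphi$ increases in its first argument, $F(x)$ and $l(x)$ determine $q(x)$, and hence $\sigma$ and $\psi$. Thus (2.1) gives $Gx-b$. Take first $x=0$, and then a nonzero multiple $x$ of $v$ with $c^Tx\in I$. The converse is clear from (1.1) and (2.1). □

Let $\mathcal S$ be the space of symmetric matrices of order two. Put $B=[b,c]$ and

$$H=B^TG^{-1}B,\qquad p(H,\rho)=\Big(\tfrac12(\rho^2H_{22}-H_{11}),\;H_{12}+\rho H_{22}\Big),\qquad E(\rho)=\begin{bmatrix}\rho^2&-\rho\\-\rho&1\end{bmatrix}.$$

For fixed $\rho$, the map $p(\cdot,\rho):\mathcal S\to\mathbb R^2$ is linear and onto, and its kernel is spanned by $E(\rho)$. The next lemma is an explicit form of Lemma 2.4 of [11].

**Lemma 2.2.** Let $x(\rho)=G^{-1}(b+\rho c)$. The stationary points of $F$ are the points $x(\rho)$ for which

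$$\rho=\psi(p(H,\rho)). \tag{2.2}$$

If $F$ has a minimizer and $\rho$ minimizes $\varphi(p(H,\rho))$, then $x(\rho)$ minimizes $F$.

*Proof.* Substitution shows that $(q,l)=p(H,\rho)$ at $x(\rho)$. The first assertion now follows from (2.1). The second holds because every minimizer is stationary. □

For analytic $\varphi$, a *branch* is an analytic function $\rho(H)$, defined on a ball in $\mathcal S$, whose values are simple roots of (2.2).

**Lemma 2.3.** Let $\varphi$ be analytic.

(a) There is a countable family of branches which gives all roots of (2.2) for almost every $H$.

(b) If $\psi$ is not constant, no branch is constant on an open set.

(c) If $\varphi$ has curved isoclines, each branch has the following two properties at almost every $H$. Every segment through $H$ on which the branch is constant is parallel to $E(\rho(H))$. No neighbourhood of $H$ in the level surface through $H$ lies in a plane.

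*Proof.* (a) The function $\rho-\psi(p(H,\rho))$ has no critical point. Its derivative in $H$ is nonzero where $\nabla\psi\ne0$, and its derivative in $\rho$ is one elsewhere. Its zero set is therefore a manifold. By Sard's theorem for the projection onto $\mathcal S$, all roots are simple for almost every $H$. The implicit function theorem gives the branches.

(b) If $\rho(H)=\rho_0$ on an open set, then $\psi=\rho_0$ on the image of this set under $p(\cdot,\rho_0)$. This image is open, so $\psi$ is constant.

(c) Put $\bar p(H)=p(H,\rho(H))$. Differentiation of $\bar p=p(H,\psi(\bar p))$ gives

$$(\mathrm{Id}-p_\rho\nabla\psi^T)\,d\bar p=p(dH,\rho).$$

The right side has rank two, so $\bar p$ is a submersion. Hence $\kappa(\bar p(H))\ne0$ for almost every $H$. At such $H$ put $\rho_0=\rho(H)$. The isocline $\psi=\rho_0$ is a smooth curve of nonzero curvature near $\bar p(H)$. By local uniqueness of a simple root, the level surface coincides near $H$ with the preimage of this curve under $p(\cdot,\rho_0)$. Both properties follow. □

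**Example.** For $\varphi=e^q+l^2$ we have $\psi=-2le^{-q}$ and $\kappa=8le^{-3q}$. The isoclines are curved, and $F$ is strictly convex and has a minimizer for every $G$. For the conic function $\varphi=(q_0+q)/(1+l)^2$ we have $\psi=2(q_0+q)/(1+l)$. This is not constant, but the isoclines are straight.

## 3. AN ALGORITHM WITH TWO SHORT KRYLOV SEQUENCES

By Lemma 2.2, only one linear system has to be solved once $H$ is known. We shall compute $H$ from two short Krylov sequences and then continue a single combination of them. Put

$$h=\lceil r/3\rceil,\qquad a=\lceil(r+h-1)/2\rceil=\lceil(2r-1)/3\rceil. \tag{3.1}$$

Then $h\le a\le r-1$. Let $\Pi_\lambda$ be the spectral projectors of $G$, and let $\Lambda$ be the set of eigenvalues with $\Pi_\lambda B\ne0$.

**Lemma 3.1.** Let $u_1=b+\alpha c$ and $u_2=G^hu_1+\beta c$. For all but finitely many $\alpha$, and then for all but finitely many $\beta$, a polynomial $\chi$ satisfies

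$$u_i^TG^d\chi(G)u_j=0,\qquad 1\le i\le j\le2,\quad 0\le d<h, \tag{3.2}$$

if and only if it vanishes on $\Lambda$.

*Proof.* Apart from finitely many $\alpha$, we have $\Pi_\lambda u_1\ne0$ for all $\lambda\in\Lambda$. Regard (3.2) as a linear system for the numbers $\chi(\lambda)$, $\lambda\in\Lambda$. Its coefficients $\lambda^du_i^T\Pi_\lambda u_j$ are polynomials in $\beta$. At $\beta=0$ they equal

$$\lambda^{d+(i+j-2)h}\,\|\Pi_\lambda u_1\|^2.$$

The exponents run through $0,\dots,3h-1$, and $3h\ge r$. This is a Vandermonde matrix with scaled columns, so it has full column rank. Some maximal minor is therefore a nonzero polynomial in $\beta$. □

**Algorithm 3.1.**

*Step 1:* Obtain $b$ by Lemma 2.1. Draw independent standard normal numbers $\alpha,\beta$.

*Step 2:* Set $u_1:=b+\alpha c$ and compute $Gu_1,\dots,G^au_1$. Set $u_2:=G^hu_1+\beta c$ and compute $Gu_2,\dots,G^au_2$. Form the moments $u_i^TG^du_j$, $0\le d\le2a$, as inner products of these vectors.

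*Step 3:* Find the monic polynomial $\chi$ of least degree satisfying (3.2). Set $f(t):=(1-\chi(t)/\chi(0))/t$.

*Step 4:* Set

$$U:=\big[u_1-\tfrac{\alpha}{\beta}u_2,\ \tfrac1\beta u_2\big],\qquad Y:=\tfrac1\beta\,G^{h-1}u_1\,[\alpha,\,-1],$$

$$H:=U^Tf(G)U+U^TY+Y^TB.$$

*Step 5:* Find $\rho$ minimizing $\varphi(p(H,\rho))$. Set $y:=[1,\rho]^T$ and $w:=Uy$.

*Step 6:* Form $w,\dots,G^aw$ from the vectors of Step 2. Continue this sequence up to $G^{r-1}w$, and return $x:=Yy+f(G)w$.

**Theorem 3.1.** Let $G$ have at most $r$ distinct eigenvalues, and let $F$ have a minimizer. With probability one, Algorithm 3.1 returns a minimizer after at most $\lceil(5r-1)/3\rceil$ evaluations. If the eigenvalues are known, a deterministic variant needs at most $\lfloor3r/2\rfloor$.

*Proof.* By Lemma 3.1, $\chi=\prod_{\lambda\in\Lambda}(t-\lambda)$ with probability one. Step 3 needs moments of degree at most $r+h-1\le2a$, and these are available. We have $\deg f\le r-1$ and $f(G)U=G^{-1}U$.

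Since $B=U+GY$, Step 4 computes $B^TG^{-1}B$ from known quantities, and Step 6 returns $G^{-1}By$. This is a minimizer by Lemma 2.2. The number of evaluations is

$$1+2a+(r-1-a)=r+a=\lceil(5r-1)/3\rceil.$$

If the eigenvalues are known, let $f$ interpolate $1/t$ at them. Take $u_1=b$, $u_2=c$, $U=B$, $Y=0$ and $a=\lfloor r/2\rfloor$. Then $2a\ge r-1$, which suffices for Step 4. □

**Comments.**

1) The term $G^hu_1$ in $u_2$ makes the theorem valid for every problem. If the matrices $B^T\Pi_\lambda B$ are proportional, the three moment sequences of $b,c$ are proportional too, and they give only $h$ equations for $\chi$.

2) Take $\varphi=q+\theta l^2/2$ with $\theta>0$. The algorithm then solves $(G+\theta cc^T)x=b$ with $\lceil(5r-4)/3\rceil$ products, although this matrix may have $2r$ distinct eigenvalues.

3) Moment equations can be badly conditioned. No claim is made about rounding errors.

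## 4. THE INFORMATION AVAILABLE TO AN ARBITRARY METHOD

From now on $b,c$ are fixed and linearly independent. We fix $r$ multiplicities, each at least $2r$, with sum $n$. Let $\mathcal M$ be the analytic manifold of positive definite matrices having $r$ distinct eigenvalues with these multiplicities. The eigenvalues are either *free* or *prescribed*. We draw $G$ from a positive probability density on $\mathcal M$, and put $\pi(t)=\prod_\lambda(t-\lambda)$.

By Lemma 2.1, a method with $N+1$ evaluations can be simulated by one which knows $b$ and asks for $Gv_1,\dots,Gv_N$. We need only consider $N\le2r-3$. By Fubini's theorem we may fix its random choices. An object is *known at time $k$* if it is a Borel function of the first $k$ answers.

We record the queries formally. There is a list of *generators* $b_1=b,\ b_2=c,\ \dots,\ b_s$, with corresponding indeterminates $\xi_i$. A linear form $w=\sum w_i(t)\xi_i$ with polynomial coefficients represents the vector $[w]=\sum w_i(G)b_i$. Initially $s=2$, and $W_0$ is the real span of $\xi_1,\xi_2$. The query $v_{k+1}$ is treated as follows.

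* If $v_{k+1}\in[W_k]$, put $W_k^+=W_k$. Otherwise make $v_{k+1}$ a new generator, and adjoin its indeterminate to $W_k$ to obtain $W_k^+$.
* Choose $w\in W_k^+$ with $[w]=v_{k+1}$, and put $W_{k+1}=W_k^++\mathbb R\,tw$.

Both the map $w\mapsto[w]$ on $W_k^+$ and the formal space $W_{k+1}$ are known at time $k$.

**Lemma 4.1.** There are a basis $\omega_1,\dots,\omega_s$ of the $\mathbb R[t]$-module of linear forms and integers $a_i\ge0$ with $\sum a_i\le k$ such that

$$W_k=\Big\{\sum f_i\omega_i:\ \deg f_i\le a_i\Big\}. \tag{4.1}$$

In a suitable common basis, $W_{k+1}$ arises from $W_k^+$ by raising at most one $a_i$ by one.

*Proof.* We use induction. A new generator enters with $a_i=0$. Write the chosen form as $w=\sum\gamma_it^{a_i}\omega_i+w'$, where $\gamma_i\in\mathbb R$ and $tw'\in W_k^+$. If all $\gamma_i$ vanish, nothing changes. Otherwise choose $j$ with $\gamma_j\ne0$ and $a_j$ least, and replace $\omega_j$ by $\sum\gamma_it^{a_i-a_j}\omega_i$. This gives a basis in which $W_k^+$ has the same description. Adjoining $tw$ now raises $a_j$ by one. □

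For $d\ge1$ put

$$\Phi_k(d)=\{w(0):t^dw\in W_k\}=\operatorname{span}\{\omega_i(0):a_i\ge d\}.$$

These spaces increase with $k$ and decrease with $d$. The forms $\omega_i(0)$ are linearly independent, so

$$\sum_{d\ge1}\dim\Phi_k(d)=\sum_i a_i\le k. \tag{4.2}$$

Let $\mathcal M_k$ be the set of matrices in $\mathcal M$ which give the same first $k$ answers as $G$.

**Lemma 4.2.** Almost surely, $\mathcal M_k$ is an analytic manifold near $G$, with tangent space

$$\mathcal T_k=\{\dot G\in T_G\mathcal M:\ \dot Gv_1=\dots=\dot Gv_k=0\}.$$

Let $f$ be an analytic function on an open subset of $\mathcal M$, known at time $k$. Almost surely, $f(G)=0$ implies that $f$ vanishes on $\mathcal M_k$ near $G$.

*Proof.* We show by induction that the conditional law of $G$, given $k$ answers, is carried by countably many relatively open pieces of $\mathcal M_k$ which are analytic manifolds with the stated tangent spaces, and that it is absolutely continuous on each piece. This is clear for $k=0$.

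Given $k$ answers, $v_{k+1}$ is fixed. On each piece the analytic map $G'\mapsto G'v_{k+1}$ has locally constant rank outside a closed null set. Cover the remainder by countably many charts in which this map is a coordinate projection. The fibres in these charts are manifolds with the required tangent spaces. Condition on the answer and on the first chart containing $G$. By Fubini's theorem the resulting law is absolutely continuous on the fibre. Summing over the charts completes the induction.

The last assertion holds because an analytic function on a connected manifold either vanishes identically or has a null zero set. □

We apply this lemma only to countably many explicitly described functions, and we discard all their exceptional sets. Put $X=[b_1,\dots,b_s]$ and $M_\lambda=X^T\Pi_\lambda X$.

**Lemma 4.3.** Almost surely all $M_\lambda$ are positive definite. Moreover, if $x$ is known at time $N$, then almost surely

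$$Gx=b+\rho c\quad\text{implies}\quad \xi_1+\rho\xi_2\in\Phi_N(r-1).$$

*Proof.* The first assertion is clear for $b,c$. Suppose it holds for $s<2r$ generators, and let $v\notin[W_k]$ be adjoined. For each $\lambda$ choose an eigenvector $e_\lambda$ orthogonal to the old generators. It is orthogonal to $[W_k]$. There are rotations $O$, arbitrarily close to the identity, which fix $[W_k]$ pointwise and satisfy $e_\lambda^TOv\ne0$ for all $\lambda$.

We have $O^TGO\in\mathcal M_k$. The analytic function $\prod_\lambda\det M_\lambda$, formed with the enlarged list, is nonzero at these matrices. By Lemma 4.2 it is nonzero at $G$.

Since $N+3\le2r$, this argument also applies to $x$ as a further query. If $x\notin[W_N]$, the equality $\lambda\Pi_\lambda x=\Pi_\lambda b+\rho\Pi_\lambda c$ is therefore impossible. So $x=[w]$ with $w\in W_N$.

Put $y=\xi_1+\rho\xi_2$. Then $[tw-y]=0$, and positive definiteness gives $tw-y=\pi w'$. By (4.1), $w'$ involves only those $\omega_i$ with $a_i+1\ge r$. Hence $y=-\pi(0)w'(0)\in\Phi_N(r-1)$. □

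We turn to inner products. For a quadratic form $Q$ in the $\xi_i$ and a symmetric matrix $M$, let $\langle Q,M\rangle$ be obtained by replacing $\xi_i\xi_j$ with $M_{ij}$. For a form $Z$ depending on $t$, define

$$\mu(Z)=\sum_\lambda\langle Z(\lambda),M_\lambda\rangle.$$

Then $\mu(ww')=[w]^T[w']$. Thus $\mu$ is known at time $k$ on the span of the products of two elements of $W_k$, which is

$$\mathcal P_k=\Big\{\sum_{i\le j}Z_{ij}\omega_i\omega_j:\ \deg Z_{ij}\le a_i+a_j\Big\}.$$

It is also known on the space $\mathcal P_k^+$ formed in the same way from $W_k^+$.

Let $\mathcal Z_k$ consist of the polynomial forms $Z$ such that $t^{r-1}Z\in\mathcal P_k$ and $Z(0)$ involves only $\xi_1,\xi_2$. Each such form defines an affine function on $\mathcal S$,

$$\ell_Z(H')=\langle Z(0),H'\rangle+\mu\big((Z-Z(0))/t\big).$$

The space $\mathcal P_k$ contains the constant forms and is closed under exact division by $t$. Hence $\ell_Z$ is known at time $k$. At the true matrix, $\ell_Z(H)=\mu(Z/t)$. Finally put

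$$\mathcal K_k=\{Z\in\mathcal Z_k:\mu(t^dZ)=0,\ 0\le d<r\},\qquad \mathcal H_k=\{H':\ell_Z(H')=0\text{ for all }Z\in\mathcal K_k\}.$$

By the Vandermonde determinant, the equations defining $\mathcal K_k$ are equivalent to

$$\langle Z(\lambda),M_\lambda\rangle=0\quad\text{for every eigenvalue }\lambda. \tag{4.3}$$

They imply $\ell_Z(H)=0$. The same reasoning applies to every matrix in $\mathcal M_k$, so the map $G'\mapsto H(G')$ sends $\mathcal M_k$ into the affine space $\mathcal H_k$.

**Lemma 4.4.** The following holds almost surely when all $a_i\le r-1$. Let $Q$ be a constant form in $\xi_1,\xi_2$ with $\langle Q,dH(\dot G)\rangle=0$ for all $\dot G\in\mathcal T_k$. Then $Q=Z(0)$ for some $Z\in\mathcal Z_k$. If the eigenvalues are free, one can take $Z\in\mathcal K_k$, and consequently $H:\mathcal M_k\to\mathcal H_k$ is a submersion at $G$.

*Proof.* A variation of the matrices $M_\lambda$ and of the eigenvalues gives

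$$\dot\mu(P)=\sum_\lambda\big(\langle P(\lambda),\dot M_\lambda\rangle+\dot\lambda\,\langle P'(\lambda),M_\lambda\rangle\big),$$

where $\dot\lambda=0$ in the prescribed case. Each $\Pi_\lambda X$ has full column rank. Every such variation can therefore be realized by moving the generators and the eigenvalues while keeping the eigenspaces fixed.

Suppose that $\dot\mu=0$ on $\mathcal P_k$. The map $w\mapsto[w]$ is injective on $W_k$, since $W_k$ contains no nonzero multiple of $\pi$. A basis of $W_k$ thus represents independent vectors whose Gram matrix is stationary. Their velocities are those of a rotation. After applying the inverse rotation to $G$ and to the generators, all $[w]$, $w\in W_k$, are stationary. In particular this holds for $b$, $c$, the $v_j$ and the $Gv_j$. The resulting $\dot G$ lies in $\mathcal T_k$, and so

$$\dot\mu(Q/t)=\langle Q,dH(\dot G)\rangle=0.$$

By linear duality there is $P\in\mathcal P_k$ with $\dot\mu(Q/t-P)=0$ for all variations. Varying $M_\lambda$ shows that $Q-tP$ vanishes at every eigenvalue. Hence $Q-tP=\pi Z/\pi(0)$. We have $Z(0)=Q$ and $\deg Z_{ij}\le a_i+a_j+1-r$, so $Z\in\mathcal Z_k$.

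In the free case, varying $\lambda$ gives (4.3). Then every linear functional which annihilates $dH(\mathcal T_k)$ is constant on $\mathcal H_k$. This proves the last assertion. □

Since $r\ge2$, we have $\mathcal Z_0=0$. Thus $H:\mathcal M\to\mathcal S$ is a submersion almost everywhere, and the null sets of Lemma 2.3 may also be discarded.

## 5. THE LOWER BOUNDS

We keep the assumptions of Section 4. Let $\varphi$ be analytic with $\psi$ not constant. Suppose that the method returns a stationary point after $N$ products. By Lemmas 2.2 and 2.3, this point is $x(\rho)$ with $\rho=\rho(H)$ for one of countably many branches.

We say that $\rho$ is *settled at time $k$* if $\rho(H(\cdot))$ is constant on $\mathcal M_k$ near $G$. Let $T$ be the first time at which $\rho$ is settled or some $a_i$ reaches $r-1$. Lemma 2.3(b) gives $T\ge1$, and Lemma 4.3 gives $T\le N$. Since $\rho$ is not settled at time $T-1$, Lemma 4.2 yields the following rule:

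$$\text{a nonzero polynomial known at time }T-1\text{ does not vanish at }\rho. \tag{5.1}$$

Let $a_1\ge a_2\ge a_3\ge\cdots$ be the integers of Lemma 4.1 at time $T$, with $a_3=0$ if $s=2$.

**Lemma 5.1.** We have $N\ge r-1+a_1+a_3$.

*Proof.* Let $y=\xi_1+\rho\xi_2$ and $1\le d\le r-1$. By Lemma 4.3, $\Phi_N(d)$ contains $\Phi_T(d)+\mathbb Ry$. The space $\Phi_T(d)$ is known at time $T-1$. By (5.1), it can contain $y$ only if it contains both $\xi_1$ and $\xi_2$.

Hence $\dim\Phi_N(d)$ is at least one for $d\le r-1$, at least two for $d\le a_1$, and at least three for $d\le a_3$. Now use (4.2). □

**Theorem 5.1.** Let $\varphi$ be analytic with $\psi$ not constant, and let the eigenvalues be prescribed. For every method and almost every $G\in\mathcal M$, the probability of returning a stationary point after fewer than $\lfloor3r/2\rfloor$ evaluations is zero.

*Proof.* Either $a_1=r-1$, or $\rho$ is settled at time $T$. In the second case $dH(\mathcal T_T)\ne\mathcal S$ by Lemma 2.3(b), so $\mathcal Z_T\ne0$ by Lemma 4.4. In both cases $2a_1\ge r-1$. Lemma 5.1 gives $N+1\ge r+\lfloor r/2\rfloor$. □

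**Theorem 5.2.** Let $\varphi$ be analytic with curved isoclines, and let the eigenvalues be free. For every method and almost every $G\in\mathcal M$, the probability of returning a stationary point after fewer than $\lceil(5r-1)/3\rceil$ evaluations is zero.

*Proof.* Suppose that the method succeeds with fewer evaluations. Lemma 5.1 gives

$$a_1+a_3\le\tfrac23(r-1)<r-1. \tag{5.2}$$

Therefore $\rho$ is settled at time $T$, and every $Z\in\mathcal Z_T$ has the form

$$Z=Z_{11}\omega_1^2+Z_{12}\omega_1\omega_2+Z_{22}\omega_2^2,\qquad \deg Z_{ij}\le a_i+a_j-r+1. \tag{5.3}$$

The sum of the three degree bounds is $S=3(a_1+a_2)-3(r-1)$. By (5.2), $S\le r-1$. We shall obtain a contradiction by proving $S\ge r$.

By Lemma 4.4, the branch is constant on $\mathcal H_T$ near $H$. By Lemma 2.3(c), $\mathcal H_T$ is either the point $H$ or the line $H+\mathbb RE(\rho)$. In particular $\mathcal Z_T\ne0$, which together with (5.2) forces $r\ge3$.

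*Case 1: $\mathcal H_T$ is a point.* Choose three forms $Z\in\mathcal K_T$ with independent values $Z(0)$. The determinant with rows $(Z_{11},Z_{12},Z_{22})$ has degree at most $S$ and is nonzero at $t=0$. At each eigenvalue $\lambda$, equation (4.3) gives a linear relation between its columns. This relation is nontrivial, because $\langle\omega_1(\lambda)^2,M_\lambda\rangle>0$. The determinant thus has $r$ roots, and $S\ge r$.

*Case 2: $\mathcal H_T$ is a line.* We have $\mathcal H_T\subset\mathcal H_{T-1}$. If $\mathcal H_{T-1}\ne\mathcal S$, some nonzero form $Q$ known at time $T-1$ satisfies $\langle Q,E(\rho)\rangle=0$, contrary to (5.1). Hence $\mathcal H_{T-1}=\mathcal S$, and Lemmas 4.2 and 4.4 give a second rule:

$$\text{an analytic equation known at time }T-1\text{ which holds at }H\text{ holds near }H\text{ in }\mathcal S. \tag{5.4}$$

The query $v_T$ must have raised $a_j$ for some $j\in\{1,2\}$. Otherwise (5.3) would give $t^{r-1}\mathcal Z_T\subset\mathcal P_{T-1}^+$. The equations of $\mathcal H_T$ would then be known at time $T-1$, contrary to (5.4).

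For $Z\in\mathcal Z_T$ and $0\le d\le r-3$ we have $t^dZ\in\mathcal P_{T-1}^+$. This also holds for $d=r-2$ if $\deg Z_{jj}$ is below its bound in (5.3). Define

$$\mathcal C=\{Z\in\mathcal Z_T:\mu(t^dZ)=0,\ 0\le d\le r-3\},$$

$$\mathcal C'=\{Z\in\mathcal C:\deg Z_{jj}\le2a_j-r,\ \ \mu(t^{r-2}Z)=0\}.$$

Let $\mathcal A$ and $\mathcal A'$ be the corresponding spaces of affine functions $\ell_Z$. Both are known at time $T-1$. Since $\mathcal K_T\subset\mathcal C$, the space $\mathcal A$ contains the two-dimensional space of affine functions vanishing on $\mathcal H_T$. Membership in $\mathcal C'$ imposes at most one linear condition on $\mathcal K_T$, so $\mathcal A'$ contains a nonzero such function.

We first show that $\dim\mathcal A=4$. Otherwise there is a nonzero pair $(P,\nu)\in\mathcal S\times\mathbb R$, known at time $T-1$, such that $\langle Q,P\rangle+\nu\gamma=0$ for all $\langle Q,\cdot\rangle+\gamma\in\mathcal A$. Applying this to the functions vanishing on $\mathcal H_T$, we get

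$$P-\nu H\in\mathbb RE(\rho).$$

If $\nu=0$, then $P\ne0$ and $P[1,\rho]^T=0$, contrary to (5.1). If $\nu\ne0$, then $\det(P-\nu H)=0$, contrary to (5.4).

Next we show that $\dim\mathcal A'\ge3$. Otherwise $\mathcal A'$ lies in the span of two independent affine functions $\ell_1,\ell_2$ known at time $T-1$. Let $Q_1,Q_2$ be their linear parts. A nonzero combination of $\ell_1,\ell_2$ vanishes on $\mathcal H_T$, so

$$\langle Q_2,E(\rho(H))\rangle\,\ell_1(H)-\langle Q_1,E(\rho(H))\rangle\,\ell_2(H)=0.$$

By (5.4) this is an identity near $H$. At least one $Q_i$ is nonzero, so by (5.1) the two coefficients do not both vanish at $H$. They are constant on the level surface of the branch through $H$. That surface therefore lies locally in a plane, contrary to Lemma 2.3(c).

We can now choose three forms in $\mathcal C'$ and a fourth in $\mathcal C$ whose functions $\ell_Z$ are independent. For each of them define the polynomial

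$$n_Z(z)=\mu\Big(\frac{Z(t)-Z(z)}{t-z}\Big).$$

Let $\Delta(z)$ be the determinant of order four with rows $(Z_{11}(z),Z_{12}(z),Z_{22}(z),n_Z(z))$. The function $\ell_Z$ depends linearly on the row at $z=0$, so $\Delta(0)\ne0$. Consider

$$R_Z(z)=\mu\Big(\frac{Z(t)}{t-z}\Big)=n_Z(z)+\big\langle Z(z),X^T(G-z\,\mathrm{Id})^{-1}X\big\rangle.$$

The last term is a combination of the first three entries of the row, with coefficients independent of $Z$. We may therefore replace $n_Z$ by $R_Z$ in $\Delta$. For large $|z|$,

$$R_Z(z)=-\sum_{d\ge0}\mu(t^dZ)\,z^{-d-1}.$$

Thus $R_Z=O(z^{-r})$ in the first three rows, and $R_Z=O(z^{-r+1})$ in the fourth.

A term of the determinant which takes $R_Z$ from the first three rows is $O(z^{S-r})$. Every other term takes $Z_{jj}$ from those rows, where its degree bound is lower by one. Such a term is again $O(z^{S-r})$. Since $\Delta$ is a nonzero polynomial, $S\ge r$. □

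The last theorem shows that the saving in Algorithm 3.1 depends on knowing $\varphi$, at least for deterministic methods.

**Theorem 5.3.** Suppose that a deterministic method is not told $\varphi$ and, for every smooth $\varphi$ for which $F$ has a minimizer, ends by naming a line through a minimizer. Then for almost every $G\in\mathcal M$ it makes at least $2r-1$ evaluations on $F=q$, even if the eigenvalues are prescribed.

*Proof.* Run the method on $F=q$. Take any $x(\rho)$ at which $l$ differs from its values at all evaluated points. There is a smooth function $\eta$ of compact support, vanishing near those values, such that $x(\rho)$ is the only minimizer of $q+\eta(l)$. The method receives the same answers for this function. Its line must therefore contain all these points, so it is $\{x(\rho):\rho\in\mathbb R\}$.

If $N\le2r-3$, apply Lemma 4.3 to two points of this line. We get $\dim\Phi_N(r-1)\ge2$. Then (4.2) gives $N\ge2r-2$, a contradiction. □

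**Comments.**

1) Theorems 3.1, 5.1 and 5.2 determine the optimal numbers exactly for $\varphi=e^q+l^2$ and $n\ge2r^2$. They are therefore also the exact worst-case numbers for the whole class (1.1) with known $\varphi$ in these dimensions.

2) When $\varphi$ is known, a perfect line search from an evaluated point in a direction $v$, together with the evaluation at its end, can be simulated by the single product $Gv$. Theorems 5.1 and 5.2 remain valid if such a step is counted as one evaluation.

3) For analytic $\varphi$ with nonconstant $\psi$ and straight isoclines, such as Davidon's conic function, the case of known eigenvalues is settled by Theorems 3.1 and 5.1. With unknown eigenvalues we have only placed the optimal number between $\lfloor3r/2\rfloor$ and $\lceil(5r-1)/3\rceil$.
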